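\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\hT}{\widehat{\mathbb{T}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lf}{\underline{f}}
\newcommand{\uf}{\overline{f}}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Gain-Loss Recursive Utility on a Finite Irreducible Markov Chain: Exact Conditions for Existence, Uniqueness, and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

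\begin{abstract}
We study infinite-horizon recursive utility with constant elasticity of intertemporal substitution, constant relative risk aversion, and a term for investment gains and losses. A utility process is any adapted solution, Markovian or not, whose ratio to consumption is bounded above and away from zero. For a finite irreducible state process, Guo and He gave sufficient conditions for a unique Markovian solution. In that setting we give necessary and sufficient conditions for the existence and for the uniqueness of the utility process, for all preference parameters and gain-loss utility of either sign. There are either no utility processes, one, or a continuum. Given existence and a necessary growth condition, uniqueness holds exactly when no set of loss states is self-sustaining, and exactly when truncated value iteration converges to the same limit from every initial guess. For nonnegative gain-loss utility the criterion is a single inequality, which remains exact on any state space if the coefficients are bounded. For unbounded models we give exact conditions for solutions between prescribed bounds.
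\end{abstract}

\section{Introduction}

In the model of narrow framing of \citet{BHT06} and \citet{BH09}, an agent cares about consumption and also, directly, about the gains and losses on her investments. Her total utility obeys the recursion of \citet{EZ89}, with the gain-loss utility added to the certainty equivalent of future utility. The elasticity of intertemporal substitution (EIS), $1/\rho$, and the relative risk aversion, $\gamma$, are constant. With an infinite horizon the recursion has no terminal condition, so it may have no solution or many.

\citet{GH21}, henceforth GH, study this issue when the economy is driven by a finite irreducible Markov chain. They assume $\beta\delta^{1-\rho}<1$, where $\beta$ is the discount factor and $\delta$ is a risk-adjusted growth rate of consumption. Their Theorem~1 gives a unique, globally attracting, positive Markovian solution if the gain-loss utility is nonnegative. Their Theorem~2 admits losses that are small enough to be covered by one further period of utility. These conditions are sufficient only, and the conclusions do not address solutions that depend on the history.

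In the present paper we find the exact conditions. We work with all adapted solutions whose ratio to consumption is bounded above and away from zero, and call them utility processes.

Suppose first that the gain-loss utility is nonnegative. Theorem~\ref{th:gain} shows that a utility process exists if and only if a number $\Lambda$ is less than one, and that it is then unique and globally attracting. This holds on any state space, provided that the gain-loss utility per unit of consumption and the logarithm of risk-adjusted one-period growth are bounded. On a finite irreducible chain, $\Lambda$ equals $\beta\delta^{1-\rho}$ if $\rho\le1$. It is strictly smaller if $\rho>1$ and some state has a gain. In that case no restriction is needed when $\gamma\le1$, and when $\gamma>1$ only the states without gains matter.

Our main result, Theorem~\ref{th:loss}, treats gain-loss utility of any sign and size on a finite irreducible chain. Informally, a set of loss states is a \emph{trap} if holding utility at its lowest level on the set lets the loss exhaust the continuation value at each of its states. We prove that for $\rho\le1$ there is exactly one utility process if and only if $\beta\delta^{1-\rho}<1$ and there is no trap. For $\rho>1$ there is exactly one if and only if there is no trap and the greatest fixed point of the truncated recursion is positive. In all other cases there are none or a continuum, and we determine which. Uniqueness can be decided by solving at most one more convex program than there are loss states. In a two-state example, the exact condition admits losses more than 600 times as large as those admitted by GH, and this ratio is unbounded over the parameters.

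We then drop finiteness and boundedness. Theorem~\ref{th:general} gives exact conditions for existence and uniqueness between a prescribed floor and a supersolution. For $\rho<1$ and suitably bounded losses, this yields uniqueness on a general state space among solutions dominated by a multiple of the loss-free utility. GH (Section~6) report having no uniqueness result with losses on such spaces.

Technically, the difficulty is that losses push the recursion out of its domain, while truncating the recursion destroys its concavity. We prove a comparison lemma that survives the truncation, and we convert every gap between fixed points of the truncated recursion into solutions of the original one.

Section~\ref{se:lit} discusses earlier work and Section~\ref{se:model} sets up the model. Section~\ref{se:main} contains the main results, Section~\ref{se:general} treats general state spaces, and Section~\ref{se:concl} concludes. All proofs are in the Appendix.

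\section{Literature Review}\label{se:lit}

Most of the literature has no gain-loss term. \citet{EZ89} and \citet{MM10} give sufficient conditions for existence, and the latter also for uniqueness. \citet{HS12} relate the problem to a Perron--Frobenius eigenvalue. \citet{BS20} prove that $\beta\delta^{1-\rho}<1$ is necessary and sufficient on compact state spaces with a continuous, eventually positive transition density, for $\rho\ne1$ and $\gamma\ne1$. \citet{C22} treats unbounded models under tail conditions. \citet{MS26} allow general certainty equivalents and prove uniqueness among adapted processes comparable to consumption, which is the class we use.

With a gain-loss term, the closest work is that of GH. \citet[Proposition~3.3.1]{ON20} proves that the usual growth condition is sufficient on compact state spaces, for a variant of the model with a strictly positive framing term. He also observes, in a one-state example, that it is not necessary. \citet{RS20} give sufficient conditions for Bellman equations with narrow framing. These works do not provide a necessary and sufficient condition in the presence of the gain-loss term. See Table~\ref{ta:lit}.

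Several of our tools have antecedents. The proof of Theorem~\ref{th:gain} compares slopes at zero and infinity, as in \citet{BS20}, and uses contraction in Thompson's metric, as in \citet{MM10}; the new element is the growth rate \eqref{eq:deltagain}. Lemma~\ref{le:compare} adapts the usual argument for monotone concave maps \citep{Du90,MM19,GH21} to a map that is not concave. Lemma~\ref{le:interp} uses promised continuation values in the manner of \citet{APS90}. The procedure in Proposition~\ref{pr:test} resembles the fictitious default algorithm of \citet{EN01}, and Proposition~\ref{pr:signal} is a sunspot construction in the spirit of \citet{AG86}.

\begin{table}[ht]
\centering\small
\caption{Conditions for existence and uniqueness.}\label{ta:lit}
\medskip
\begin{tabular}{p{3.9cm}|p{3.4cm}|l|l|l}
\hline
 & Setting & Gain-loss & Solutions & Conditions\\ \hline
\citet{BS20} & compact & none & Markovian & exact\\
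\citet{MS26} & general & none & adapted & sufficient ($\rho\neq1$)\\
\citet{ON20} & compact & positive & Markovian & sufficient\\
GH, Theorems 1 and 2 & finite, irreducible & small losses & Markovian & sufficient\\ \hline
Theorem~\ref{th:gain} & bounded coefficients & nonnegative & adapted & exact\\
Theorem~\ref{th:loss} & finite, irreducible & any & adapted & exact\\
Theorem~\ref{th:general} & general, given bounds & any & adapted & exact\\ \hline
\end{tabular}
\end{table}

\section{Model}\label{se:model}

Fix $\beta\in(0,1)$ and $\rho,\gamma>0$. Let
\[
h(z):=\begin{cases}(1-\beta+\beta z^{1-\rho})^{1/(1-\rho)},&\rho\ne1,\\ z^\beta,&\rho=1,\end{cases}
\qquad
u(z):=\begin{cases}z^{1-\gamma},&\gamma\ne1,\\ \ln z,&\gamma=1,\end{cases}
\]
with the values at $z=0$ defined as limits. The lowest value of $h$ is $h_0:=h(0)$. It equals $(1-\beta)^{1/(1-\rho)}$ if $\rho<1$ and $0$ if $\rho\ge1$.

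We work with a filtration $\{\mathcal F_t\}$ and an adapted process $\{(X_t,Y_t)\}$. The state $X_t$ takes values in a measurable space $\X$, and $X_0=x$ under the probability $\prob_x$. Relations between random variables are meant $\prob_x$-almost surely for every $x$. The certainty equivalent is $\cM_t(\cdot):=u^{-1}(\E[u(\cdot)\mid\mathcal F_t])$. The following is the Markovian setting of GH.

\begin{assumption}\label{as:markov}
The law of $(X_{t+1},Y_{t+1})$ given $\mathcal F_t$ is a fixed transition kernel evaluated at $X_t$. Log consumption growth is $\kappa_{t+1}=\kappa(X_t,X_{t+1},Y_{t+1})$, and gain-loss utility per unit of consumption is $\varpi(X_t)$, where $\kappa$ and $\varpi$ are real-valued and measurable. The variable $u(e^{\kappa_1})$ is integrable under every $\prob_x$.
\end{assumption}

The ratio $F_t$ of total utility to consumption satisfies
\begin{equation}\label{eq:rec}
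F_t=h\big(\cM_t(e^{\kappa_{t+1}}F_{t+1})+\varpi(X_t)\big),\qquad t=0,1,\dots.
\end{equation}

\begin{definition}
A \emph{solution} is a positive adapted process for which the argument of $h$ in \eqref{eq:rec} is finite and nonnegative and \eqref{eq:rec} holds. A \emph{utility process} is a solution that stays in some fixed compact subset of $(0,\infty)$.
\end{definition}

Some restriction on solutions is needed. Even if $\kappa=\varpi=0$ and $\rho\ne1$, the sequence $F_t=(1+A\beta^{-t})^{1/(1-\rho)}$ is a solution for each $A\ge0$ \citep[Section~3.4]{MS26}.

Functions on $\X$ are measurable, and inequalities between them, including strict ones, hold at every state. Let $\cB$ be the set of positive functions that are bounded above and away from zero. For $f\ge0$, put
\[
\M f(x):=u^{-1}\big(\E_x[u(e^{\kappa_1}f(X_1))]\big),\qquad \D f:=\M f+\varpi,\qquad \T f:=h(\D f).
\]
The operator $\M$ is increasing, positively homogeneous, and concave, because it is a power mean of order $1-\gamma<1$. The operator $\T$ is the one studied by GH, and $\T f$ is defined only if $\D f\ge0$. Its fixed points $f\in\cB$ correspond to the Markovian utility processes $F_t=f(X_t)$. We also use the truncations
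\[
\hT f:=h\big((\D f)^+\big),\qquad \T_\phi f:=\max\{\phi,\hT f\},
\]
where the floor $\phi$ is a positive constant or function. Here $a^\pm:=\max\{\pm a,0\}$.

\section{Existence, Uniqueness, and Convergence}\label{se:main}

We use one of two assumptions. Under Assumption~\ref{as:markov}, the second implies the first. Neither requires $Y_t$ or consumption growth to be bounded.

\begin{assumption}\label{as:bounded}
The functions $\varpi$ and $\ln\M1$ are bounded.
\end{assumption}

\begin{assumption}\label{as:finite}
The set $\X$ is finite and $\{X_t\}$ is irreducible.
\end{assumption}

\subsection{Growth Rates}

Under Assumption~\ref{as:bounded}, define
\begin{equation}\label{eq:delta}
\delta:=\inf_{v\in\cB}\ \sup_{x\in\X}\frac{\M v(x)}{v(x)}.
\end{equation}
When $\varpi\ge0$, define also a growth rate adjusted for gains,
\begin{equation}\label{eq:deltagain}
\delta_\varpi:=\sup_{k\ge0}\ \sup_{v\in\cB}\ \inf_{x\in\X}\frac{(1+k\varpi(x))\,\M v(x)}{v(x)}\in(0,\infty].
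\end{equation}

Both are explicit on a finite chain. For $\gamma\ne1$ let $K_{xy}:=\E_x[e^{(1-\gamma)\kappa_1}\mathbf 1_{X_1=y}]$, and for $\gamma=1$ let $K$ be the transition matrix. Write $\spr$ for the spectral radius and $\pi$ for the stationary distribution.

\begin{proposition}\label{pr:rates}
Suppose Assumptions~\ref{as:markov} and~\ref{as:finite} hold.
\begin{enumerate}
\item[(i)] The number $\delta$ is the growth rate of GH. That is, $\delta=\spr(K)^{1/(1-\gamma)}$ if $\gamma\ne1$, and $\ln\delta=\sum_x\pi_x\E_x[\kappa_1]$ if $\gamma=1$. If $\varpi\equiv0$, then $\delta_\varpi=\delta$.
\item[(ii)] Let $\varpi\ge0$ and $\varpi\not\equiv0$, and let $K_0$ be the principal submatrix of $K$ on $\{\varpi=0\}$. Then $\delta_\varpi>\delta$, and
\[
\delta_\varpi=\begin{cases}\infty,&\gamma\le1,\\ \spr(K_0)^{1/(1-\gamma)},&\gamma>1.\end{cases}
\]
The last value is read as $\infty$ if $K_0$ is empty or $\spr(K_0)=0$.
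\end{enumerate}
\end{proposition}

\subsection{Case of Nonnegative Gain-Loss Utility}

\begin{theorem}\label{th:gain}
Suppose Assumptions~\ref{as:markov} and~\ref{as:bounded} hold and $\varpi\ge0$. Put $\Lambda:=\beta\delta^{1-\rho}$ if $\rho\le1$. Put $\Lambda:=\beta\delta_\varpi^{1-\rho}$ if $\rho>1$, with $\infty^{1-\rho}=0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Lambda<1$;
\item[(b)] a utility process exists;
\item[(c)] $\T$ has a fixed point $f^*\in\cB$.
\end{enumerate}
When they hold, $\{f^*(X_t)\}$ is the only utility process, and $\T^nf\to f^*$ uniformly at a geometric rate for every $f\in\cB$.
\end{theorem}

By Proposition~\ref{pr:rates}, this contains Theorem~1 of GH. Their condition is necessary if $\rho\le1$ or $\varpi\equiv0$. If $\rho>1$, the exact condition on a finite irreducible chain depends on where the gains occur, but not on their size.

For instance, take two states, a constant growth factor $e^\kappa=G$, and $\varpi(1)=0<\varpi(2)$. Let $\rho,\gamma>1$, and let $P_{11}$ be the probability of staying in state~1. GH require $\beta G^{1-\rho}<1$. The exact condition is $\beta G^{1-\rho}P_{11}^{(\rho-1)/(\gamma-1)}<1$.

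\subsection{Case of Negative Gain-Loss Utility}

Now let Assumption~\ref{as:finite} hold and let $\varpi$ be arbitrary. The relevant growth condition is
\begin{equation}\label{eq:G}
\rho\ge1\qquad\text{or}\qquad\beta\delta^{1-\rho}<1. \tag{G}
\end{equation}
For $L\subseteq\X$, let $\hT_Lf$ equal $h_0$ on $L$ and $\hT f$ off $L$. Under \eqref{eq:G}, $\hT_L$ has a greatest fixed point $g_L\ge0$, which is a decreasing limit of iterates of $\hT_L$ (see the Appendix). It is the highest utility compatible with holding utility at $h_0$ on $L$.

\begin{definition}
Under \eqref{eq:G}, a nonempty set $L\subseteq\X$ is a \emph{trap} if every $x\in L$ satisfies
\begin{equation}\label{eq:trap}
\M g_L(x)+\varpi(x)\le0\quad\text{when }\rho<1,\qquad\quad
\M g_L(x)+\varpi(x)<0\quad\text{when }\rho\ge1.
\end{equation}
The union of all traps, possibly empty, is denoted by $L^*$.
\end{definition}

The two inequalities differ because a utility process may take the value $h_0$ only when $\rho<1$.

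\begin{theorem}\label{th:loss}
Suppose Assumptions~\ref{as:markov} and~\ref{as:finite} hold.
\begin{enumerate}
\item[(i)] Suppose \eqref{eq:G} fails. There is no utility process if $\{\hT^n0\}_{n\ge0}$ is unbounded, and there is a continuum of them otherwise.
\item[(ii)] Suppose \eqref{eq:G} holds. A utility process exists if and only if $g_\emptyset>h_0$, and then $\{g_\emptyset(X_t)\}$ is the greatest one. If $\rho\le1$ and there is no trap, a utility process exists.
\item[(iii)] Suppose \eqref{eq:G} holds and a utility process exists. The following are equivalent:
\begin{enumerate}
\item[(a)] the utility process is unique;
\item[(b)] there is no trap;
\item[(c)] $\T_\epsilon^nf\to g_\emptyset$ for every $f\ge0$ and every constant $\epsilon\in(0,\min g_\emptyset)$.
\end{enumerate}
If they hold, the convergence is geometric. If they fail, there is a continuum of utility processes. In both cases, the possible values of $F_0$ in state $x$ form an interval with endpoints $g_{L^*}(x)$ and $g_\emptyset(x)$.
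\end{enumerate}
\end{theorem}

Theorem~2 of GH is a special case. They set $f_0:=h(\varpi^+)=\hT0$ and assume that $\beta\delta^{1-\rho}<1$ and
\begin{equation}\label{eq:GH}
\D f_0\ge0,\qquad \T^mf_0>f_0\ \text{ for some }m.
\end{equation}
Then every fixed point of $\hT$ is at least $\T^mf_0>h_0$. In particular $g_\emptyset>h_0$. There is no trap, because a trap $L$ makes $g_L$ a fixed point of $\hT$ that equals $h_0$ on $L$. Finally, every orbit of $\T$ lies above $\T^mf_0$ after $m+1$ steps. From then on it is an orbit of $\T_\epsilon$ for small $\epsilon$, so it converges.

Necessity in Theorem~\ref{th:loss} concerns uniqueness among all utility processes. A trap need not produce a second fixed point of $\T$ on the given state space; see Section~\ref{se:example}. Away from the boundary of existence, however, it does so once a binary signal with no effect on payoffs is added to the state.

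\begin{proposition}\label{pr:signal}
Suppose Assumptions~\ref{as:markov} and~\ref{as:finite} and \eqref{eq:G} hold and there is a trap. Suppose that a utility process exists when $\varpi$ is replaced by $\varpi-\eta$, for some constant $\eta>0$. Then there is an irreducible chain $\{(X_t,J_t)\}$ on a subset of $\X\times\{0,1\}$, with $\kappa$, $\varpi$, and the conditional law of $(X_{t+1},Y_{t+1})$ unchanged, for which $\T$ has at least two positive fixed points.
\end{proposition}

\subsection{Verification of the Conditions}

It is not necessary to search through all subsets of $\X$.

\begin{proposition}\label{pr:test}
Suppose Assumptions~\ref{as:markov} and~\ref{as:finite} and \eqref{eq:G} hold.
\begin{enumerate}
\item[(i)] Let $L_0:=\{\varpi<0\}$, and let $L_{k+1}$ consist of those $x\in L_k$ that satisfy \eqref{eq:trap} with $L=L_k$. Then $L_k=L^*$ for $k\ge|L_0|$. Each $g_{L_k}$ is the unique maximizer of $\sum_xg(x)$ over the convex set
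\[
\big\{g\ge0:\ g=h_0\text{ on }L_k;\ \ \D g\ge0\text{ and }g\le h(\D g)\text{ off }L_k\big\}.
\]
\item[(ii)] Let $\rho\ge1$ and $\gamma\ge1$. Suppose the chain has a cycle on which $\varpi\le0$, with $\varpi<0$ at some state of the cycle. Then there is a trap, so there are either no utility processes or a continuum.
\end{enumerate}
\end{proposition}

Thus at most $|L_0|+1$ convex programs decide whether there is exactly one utility process. By part~(ii), when $\rho,\gamma\ge1$, a single loss state that can repeat itself rules out uniqueness, however small the loss.

\subsection{A Numerical Example}\label{se:example}

Let $\rho=\gamma=1/2$ and $\kappa=0$, so that $\delta=1$. Let the states be independent draws from $\{1,2\}$, with state~2 having probability $\pi_2\in(0,1)$. Let $\varpi(1)=0$ and $\varpi(2)=-\ell<0$. Put $a:=1-\beta$ and $c:=\beta\pi_2$. Then $\M f=m^2$, where $m=(1-\pi_2)\sqrt{f(1)}+\pi_2\sqrt{f(2)}$.

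The only possible trap is $\{2\}$. For $f=g_{\{2\}}$ we have $m=a+(\beta-c)m$, so $\{2\}$ is a trap exactly when
\[
\ell\ge\ell_1:=\frac{a^2}{(a+c)^2}.
\]
Writing $y=\sqrt{m^2-\ell}$, the fixed points of $\T$ correspond to the roots $y\ge0$ of $\ell=(a+cy)^2/(a+c)^2-y^2$. A root exists exactly when
\[
\ell\le\ell_2:=\frac{a}{a+2c}.
\]
So there is one utility process for $\ell<\ell_1$, a continuum for $\ell_1\le\ell\le\ell_2$, and none for $\ell>\ell_2$. At $\ell=\ell_2$, exactly one member of the continuum is Markovian.

Condition \eqref{eq:GH} requires $\ell\le a^2$. For $\beta=0.98$ and $\pi_2=0.02$,
\[
a^2=0.0004,\qquad \ell_1\approx0.255,\qquad \ell_2\approx0.338.
\]
The ratio $\ell_1/a^2=(a+c)^{-2}$ tends to infinity as $\beta\to1$ and $\pi_2\to0$.

\section{When the State Space is Not Finite}\label{se:general}

Theorem~\ref{th:gain} already covers general state spaces with bounded coefficients and no losses. We now impose only Assumption~\ref{as:markov}.

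Call a function $f:\X\to(0,\infty)$ \emph{admissible} if $u(e^{\kappa_1}f(X_1))$ is integrable under every $\prob_x$. All functions in $\cB$ are admissible. A \emph{bracket} is a pair $(\phi,w)$ of admissible functions with $h_0\le\phi\le w$ and $\hT w\le w$. A solution lies in the bracket if $\phi(X_t)\le F_t\le w(X_t)$ for all $t$.

The operator $\T_\phi$ maps the order interval $[\phi,w]$ into itself. By dominated convergence, it is continuous there along pointwise convergent sequences. Hence
\begin{equation}\label{eq:extreme}
\lf:=\lim_n\T_\phi^n\phi\qquad\text{and}\qquad\uf:=\lim_n\T_\phi^nw
\end{equation}
are its least and greatest fixed points in $[\phi,w]$.

\begin{theorem}\label{th:general}
Suppose Assumption~\ref{as:markov} holds and $(\phi,w)$ is a bracket.
\begin{enumerate}
\item[(i)] The bracket contains a solution if and only if $\uf$ is a fixed point of $\T$. The possible values of $F_0$ in state $x$ then form the interval $[\lf(x),\uf(x)]$.
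\item[(ii)] If the bracket contains a solution, the following are equivalent:
\begin{enumerate}
\item[(a)] it contains only one;
\item[(b)] $\uf-\phi\le C(\lf-\phi)$ for some constant $C$;
\item[(c)] $\T_\phi^nf\to\uf$ pointwise for every $f\in[\phi,w]$.
\end{enumerate}
If they fail, it contains a continuum of solutions.
\item[(iii)] If $\T_\phi^m\phi\ge\phi+\eta w$ for some $m\ge1$ and $\eta>0$, the bracket contains exactly one solution.
\end{enumerate}
\end{theorem}

For $m=1$, the hypothesis of (iii) is of the type used by \citet{Du90}. For $m>1$, it lets the early iterates lie outside the domain of $\T$. The next result applies (ii) to unbounded models with losses.

\begin{proposition}\label{pr:unbounded}
Suppose Assumption~\ref{as:markov} holds and $\rho<1$. Let $\T_+f:=h(\M f+\varpi^+)$ and $f_0:=h(\varpi^+)$. Suppose that $w:=\lim_n\T_+^n0$ is finite, and that $\varpi^-\le\vartheta\,\M f_0$ for some $\vartheta\in[0,1)$. Then exactly one solution satisfies $F_t\le Cw(X_t)$ for some constant $C$ and all $t$. It has the form $f^*(X_t)$, and $\hT^nf\to f^*$ pointwise whenever $h_0\le f\le Cw$ for some $C$.
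\end{proposition}

The function $w$ is finite whenever $\T_+$ has a finite fixed point.

\section{Conclusion}\label{se:concl}

On a finite irreducible chain, we determined when recursive utility with gains and losses has no utility process, one, or a continuum, for all preference parameters. When the EIS is below one, gains relax the growth condition in a way that depends only on where they occur. Given existence and \eqref{eq:G}, losses destroy uniqueness exactly when they create a trap. On general state spaces we obtained an exact growth condition for bounded coefficients without losses, and exact conditions within a bracket otherwise. We did not study portfolio selection.

\appendix
\section{Proofs}

The function $h$ is continuous, strictly increasing, and strictly concave, with $h'(z)=\beta(h(z)/z)^\rho$. For $\rho\ne1$ put $b:=\beta^{1/(1-\rho)}$. As $z$ runs from $0$ to $\infty$, the ratio $h(z)/z$ decreases strictly
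\begin{equation}\label{eq:slopes}
\text{from $\infty$ to $b$ if }\rho<1,\qquad\text{from $\infty$ to $0$ if }\rho=1,\qquad\text{from $b$ to $0$ if }\rho>1.
\end{equation}
In particular, $h(rz)<rh(z)$ for $r>1$ and $z>0$, and $h'(0+)=\infty$ for $\rho\le1$. The inequality $\beta d^{1-\rho}<1$ means $bd<1$ if $\rho<1$, and $bd>1$ if $\rho>1$.

We begin with four lemmas, all under Assumption~\ref{as:markov}. The functions $\lf$ and $\uf$ are those of \eqref{eq:extreme}.

\begin{lemma}\label{le:sandwich}
If a solution $\{F_t\}$ lies in a bracket $(\phi,w)$, then $\lf(X_t)\le F_t\le\uf(X_t)$, and $\uf$ is a fixed point of $\T$.
\end{lemma}

\begin{proof}
For this solution, \eqref{eq:rec} is unchanged if we take the positive part of the argument of $h$ and then the maximum with $\phi(X_t)$. Induction on $n$, for all $t$ at once, gives $\T_\phi^n\phi(X_t)\le F_t\le\T_\phi^nw(X_t)$. Let $n\to\infty$. Next, insert $F_1\le\uf(X_1)$ in \eqref{eq:rec} at $t=0$ under $\prob_x$. This gives $\D\uf(x)\ge0$ and $h(\D\uf(x))\ge\phi(x)$. Hence $\uf=\T_\phi\uf=\T\uf$.
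\end{proof}

\begin{lemma}\label{le:interp}
Let $p\le q$ be admissible, with $\hT p\le p$, $\D q\ge0$, and $q\le\T q$. Put $f_s:=(1-s)p+sq$. For each $s\in[0,1]$ there is a solution with $F_0=f_s(X_0)$ and $p(X_t)\le F_t\le q(X_t)$ for all $t$.
\end{lemma}

\begin{proof}
Let $a\in[p(x),q(x)]$. Since $h((\D p(x))^+)\le a\le h(\D q(x))$, the number $h^{-1}(a)\ge0$ is defined and lies in $[\D p(x),\D q(x)]$. The map $s\mapsto\D f_s(x)$ is continuous and nondecreasing. Therefore
\[
\sigma(x,a):=\min\{s\in[0,1]:\D f_s(x)\ge h^{-1}(a)\}
\]
satisfies $\D f_{\sigma(x,a)}(x)=h^{-1}(a)$. It is measurable, because $\sigma(x,a)\le s$ if and only if $\D f_s(x)\ge h^{-1}(a)$.

Starting from $F_0$, define $\sigma_t:=\sigma(X_t,F_t)$ and $F_{t+1}:=f_{\sigma_t}(X_{t+1})$. This process is adapted and stays between $p(X_t)$ and $q(X_t)$. As $\sigma_t$ is $\mathcal F_t$-measurable, the argument of $h$ in \eqref{eq:rec} equals $\D f_{\sigma_t}(X_t)=h^{-1}(F_t)$.
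\end{proof}

\begin{lemma}\label{le:compare}
Let $(\phi,w)$ be a bracket and let $g\in[\phi,w]$ satisfy $g\le\T_\phi g$. If $g-\phi\le C(\lf-\phi)$ for a constant $C$, then $g\le\lf$.
\end{lemma}

\begin{proof}
We may take $C\ge1$. Put $s:=1/C$ and $a_n:=\T_\phi^n\phi$. We show by induction that
\begin{equation}\label{eq:induct}
(1-s)a_n+sg\le\lf.
\end{equation}
For $n=0$ this is the hypothesis. Assume it for $n$, and fix $x$. If $a_{n+1}(x)=\phi(x)$, the claim for $n+1$ at $x$ is again the hypothesis. If $g(x)=\phi(x)$, it holds because $a_{n+1}\le\lf$ and $\phi\le\lf$.

In the remaining case, $\hT a_n(x)=a_{n+1}(x)>h_0$ and $\hT g(x)\ge g(x)>h_0$. So $\D a_n(x)$ and $\D g(x)$ are positive, and the concavity of $h$ and $\M$ gives
\[
(1-s)a_{n+1}(x)+sg(x)\le h\big(\D((1-s)a_n+sg)(x)\big)\le\hT\lf(x)\le\lf(x).
\]
This proves \eqref{eq:induct}. Letting $n\to\infty$ yields $sg\le s\lf$.
\end{proof}

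\begin{lemma}\label{le:ceiling}
Under Assumption~\ref{as:bounded} and \eqref{eq:G}, there is $w\in\cB$ such that $h(\M(rw)+\varpi^+)\le rw$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Since $h(rz)\le rh(z)$, it suffices to treat $r=1$. If $\rho\ge1$, a large constant works by \eqref{eq:slopes}. If $\rho<1$, choose $v\in\cB$ and $0<\lambda<\lambda'<1/b$ with $\M v\le\lambda v$. For a large multiple $w$ of $v$ we have $\M w+\varpi^+\le\lambda'w$ and, by \eqref{eq:slopes}, $h(\lambda'w)\le w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rates}]
Let $d$ be the value claimed for $\delta$ in (i). There is $v>0$ with $\M v=dv$. This is the Perron--Frobenius theorem if $\gamma\ne1$, and the solvability of Poisson's equation if $\gamma=1$; see GH, Proposition~1. For $f>0$, evaluating at a maximizer and a minimizer of $f/v$ gives
\[
\min_x\frac{\M f(x)}{f(x)}\le d\le\max_x\frac{\M f(x)}{f(x)},
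\]
with equalities for $f=v$. This proves (i).

Apply the same argument with $\kappa$ replaced by $\kappa+\ln(1+k\varpi(x))$. The supremum over $v$ in \eqref{eq:deltagain} is then a number $d_k$, nondecreasing in $k$. If $\gamma=1$, then $\ln d_k=\ln\delta+\sum_x\pi_x\ln(1+k\varpi(x))\to\infty$.

If $\gamma\ne1$, then $d_k=\spr(K^{(k)})^{1/(1-\gamma)}$, where $K^{(k)}_{xy}:=(1+k\varpi(x))^{1-\gamma}K_{xy}$. For $\gamma<1$, pick $x$ with $\varpi(x)>0$ and $n\ge1$ with $(K^n)_{xx}>0$. Then $\spr(K^{(k)})^n\ge(1+k\varpi(x))^{1-\gamma}(K^n)_{xx}\to\infty$. For $\gamma>1$, the rows with $\varpi(x)>0$ tend to zero, so $\spr(K^{(k)})\to\spr(K_0)$. This limit is less than $\spr(K)$ because $K$ is irreducible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
\emph{Part One: the equivalences.} Clearly (c) implies (b).

Assume (b). If $\rho\ge1$, the process lies in a bracket $(\epsilon,rw)$ with $w$ from Lemma~\ref{le:ceiling}, and Lemma~\ref{le:sandwich} gives (c). If $\rho<1$, induction gives $F_t\ge\T^nh_0(X_t)$. Taking $t=0$, we see that the increasing sequence $\T^nh_0$ is uniformly bounded. Its limit is a fixed point in $\cB$, so (c) holds.

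Assume (c), and put $z:=\D f^*\in\cB$. If $\rho=1$, then $\Lambda=\beta<1$. If $\rho<1$, \eqref{eq:slopes} gives $b'>b$ with $f^*=h(z)\ge b'z\ge b'\M f^*$. Hence $\delta\le1/b'<1/b$. If $\rho>1$, it gives $b'<b$ with $f^*\le b'z$. With $k:=1/\inf\M f^*$ we have $z\le(1+k\varpi)\M f^*$, and so $\delta_\varpi\ge1/b'>1/b$. In each case (a) holds.

Assume (a). We first find $g\in\cB$ with $g\le\T g$. If $\rho\le1$, a small constant works by \eqref{eq:slopes}. If $\rho>1$, choose $k\ge0$, $v\in\cB$, and $\lambda>1/b$ with $(1+k\varpi)\M v\ge\lambda v$. When $\epsilon k\sup\M v\le1$,
\[
\D(\epsilon v)=\epsilon\M v+\varpi\ge\epsilon(1+k\varpi)\M v\ge\epsilon\lambda v.
\]
By \eqref{eq:slopes}, $h(\epsilon\lambda v)\ge\epsilon v$ for small $\epsilon$, so $g=\epsilon v$ works. Since (a) implies \eqref{eq:G}, Lemma~\ref{le:ceiling} bounds the increasing sequence $\T^ng$ by some $rw$. Its limit is a fixed point in $\cB$.

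\medskip\noindent\emph{Part Two: convergence and uniqueness.} Fix $R>1$ and let $z=\D f^*$. The elasticity of $h$ at $y$ is $\beta y^{1-\rho}/(1-\beta+\beta y^{1-\rho})$. It is at most some $\theta\in(0,1)$ on $[R^{-1}\inf z,\,R\sup z]$. As $\varpi\ge0$, for $1\le r\le R$ we get
\[
\T(rf^*)\le h(rz)\le r^\theta f^*,\qquad \T(f^*/r)\ge h(z/r)\ge r^{-\theta}f^*.
\]
Thus $|\ln(f/f^*)|\le\ln R$ implies $|\ln(\T^nf/f^*)|\le\theta^n\ln R$. Any utility process satisfies $\T^n(f^*/R)(X_t)\le F_t\le\T^n(Rf^*)(X_t)$ for some $R$ and all $n$ and $t$. Hence $F_t=f^*(X_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loss}]
Call $y$ a successor of $x$ if $K_{xy}>0$. On a finite state space,
\[
\M f(x)=\Big(\sum_yK_{xy}f(y)^{1-\gamma}\Big)^{\frac1{1-\gamma}}\quad(\gamma\ne1),\qquad
\M f(x)=\M1(x)\prod_yf(y)^{K_{xy}}\quad(\gamma=1),
\]
where $y$ runs over the successors of $x$. So $\M$ is continuous on all of $\{f\ge0\}$, and for $f>0$,
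\begin{equation}\label{eq:deriv}
\frac{\partial\M f(x)}{\partial f(y)}=K_{xy}\Big(\frac{\M f(x)}{f(y)}\Big)^\gamma.
\end{equation}

\medskip\noindent\emph{Part One: proof of (i).} Here $\rho<1$ and $b\delta\ge1$. By induction, any utility process satisfies $F_t\ge\hT^n0(X_t)$. So none exists if the increasing sequence $\hT^n0$ is unbounded. Otherwise its limit $p\ge h_0$ satisfies $\hT p=p$.

Let $v>0$ satisfy $\M v=\delta v$, so that $\D(rv)\ge rv/b-\max|\varpi|$. By Bernoulli's inequality,
\[
h(z)=bz\Big(1+\frac{1-\beta}{\beta}z^{\rho-1}\Big)^{\frac1{1-\rho}}\ge bz+b\,\frac{1-\beta}{\beta}z^\rho.
\]
Hence $q:=rv$ satisfies $q>p$, $\D q\ge0$, and $\T q\ge q$ for large $r$. Lemma~\ref{le:interp} gives a continuum of utility processes.

\medskip\noindent\emph{Part Two: the functions $g_L$.} From now on assume \eqref{eq:G}, and take $w$ from Lemma~\ref{le:ceiling}. Every $g$ with $0\le g\le\hT g$ satisfies $g\le w$. Indeed, if $r:=\max(g/w)>1$, then $g\le h(r(\M w+\varpi^+))<rw$, which contradicts the definition of $r$.

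Since $\hT_L\le\hT$, the sequence $\hT_L^nw$ decreases to a fixed point $g_L$ of $\hT_L$, and
\begin{equation}\label{eq:greatest}
0\le g\le\hT_Lg\quad\Longrightarrow\quad g\le g_L.
\end{equation}
In particular $g_L$ is the greatest fixed point, and $L\subseteq L'$ implies $g_{L'}\le g_L$.

We next show that
\begin{equation}\label{eq:interior}
\rho\le1\ \text{ and }\ \D g_\emptyset\ge0\quad\Longrightarrow\quad\D g_\emptyset>0.
\end{equation}
Write $f:=g_\emptyset$ and $z:=\D f\ge0$, and suppose that $N:=\{z=0\}$ is nonempty. Let $n(x)$ be the least number of transitions needed to reach $N$ from $x$, with $n=0$ on $N$. Let $y(x)$ be a successor of $x$ that minimizes $n$. Then $n(y(x))=n(x)-1$ for $x\notin N$. Put
\[
g(x):=f(x)+\eta c^{n(x)},
\]
where $c,\eta\in(0,1]$ and $\eta$ does not exceed any positive value of $f$.

The derivatives $\partial\M g(x)/\partial g(y(x))$ are at least some $\alpha>0$ that does not depend on $x$, $c$, or $\eta$. To see this, use \eqref{eq:deriv}. If $f$ is positive at every successor of $x$, then $\M g(x)/g(y(x))\ge\M f(x)/(1+\max f)>0$. If not, then $\rho=1$, $N=\{f=0\}$, and $g(y(x))=\eta=\min g$, so the ratio is at least $\M1(x)$.

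The concavity of $\M$, applied at $g$, now gives $\D g(x)\ge z(x)+\alpha\eta c^{n(y(x))}$. Choose $c:=\min\{1,\alpha h'(\alpha+\max z)\}$. For $x\notin N$,
\[
\T g(x)\ge f(x)+h'(\alpha+\max z)\,\alpha\eta c^{n(x)-1}\ge g(x).
\]
For $x\in N$ and small $\eta$, we have $\T g(x)\ge h(\alpha\eta c^{|\X|})\ge h_0+\eta=g(x)$, because $h'(0+)=\infty$. Thus $g\le\hT g$ and $g>g_\emptyset$. This contradicts \eqref{eq:greatest} and proves \eqref{eq:interior}.

\medskip\noindent\emph{Part Three: the largest trap.} For $\epsilon>0$ put $\phi_\epsilon:=\max\{\epsilon,h_0\}$. Then $\T_\epsilon=\T_{\phi_\epsilon}$, and $(\phi_\epsilon,rw)$ is a bracket for large $r$. Let $p_\epsilon:=\lim_n\T_\epsilon^n\phi_\epsilon$ be the least fixed point of $\T_\epsilon$. As $\X$ is finite, Lemma~\ref{le:compare} applied to $\max\{g,\phi_\epsilon\}$ shows that
\begin{equation}\label{eq:contact}
0\le g\le\hT g\ \text{ and }\ g\le\phi_\epsilon\text{ on }\{p_\epsilon=\phi_\epsilon\}\quad\Longrightarrow\quad g\le p_\epsilon.
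\end{equation}
As $\epsilon\downarrow0$, $p_\epsilon$ decreases to a fixed point $p$ of $\hT$. If $\rho<1$, then $p=p_\epsilon$ for $\epsilon\le h_0$, and $p$ is the least fixed point of $\hT$. Let
\[
S:=\{\D p\le0\}\quad\text{if }\rho<1,\qquad S:=\{\D p<0\}\quad\text{if }\rho\ge1.
\]
We prove that
\begin{equation}\label{eq:largest}
p=g_S\qquad\text{and}\qquad S=L^*.
\end{equation}

Since $p=\hT_Sp$, we have $p\le g_S$. If $\rho<1$, then $S=\{p=h_0\}$, and \eqref{eq:contact} with $\epsilon=h_0$ gives $g_S\le p$.

Let $\rho\ge1$, and put $f_s:=(1-s)p+sg_S$ for $s\in[0,1]$. On $S$ we have $f_s=0$. Off $S$ we have $0\le\D p\le\D g_S$. So $f_s\le\hT f_s$ by concavity. Because $h$ is strictly concave,
\begin{equation}\label{eq:strict}
f_s(x)<\hT f_s(x)\qquad\text{if }0<s<1\text{ and }p(x)<g_S(x).
\end{equation}
Take $\epsilon$ smaller than every positive value of $p$. Then $p=0$ on $\{p_\epsilon=\epsilon\}$, so $f_s\le\epsilon$ on this set for small $s>0$. For such $s$, \eqref{eq:contact} gives $f_s\le p_\epsilon$.

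Now let $s\in(0,1]$ be the largest number with $f_s\le p_\epsilon$. If $s<1$, there is $x$ with $p(x)<g_S(x)$ and $f_s(x)=p_\epsilon(x)$. But \eqref{eq:strict} gives $p_\epsilon(x)\ge\hT p_\epsilon(x)\ge\hT f_s(x)>f_s(x)$, a contradiction. Hence $g_S\le p_\epsilon$. Letting $\epsilon\downarrow0$ gives $p=g_S$.

It follows that $S$ is empty or a trap. It remains to show that every trap $L$ lies in $S$. By \eqref{eq:trap}, it suffices to prove $p\le g_L$. If $\rho<1$, this holds because $g_L$ is a fixed point of $\hT$.

If $\rho\ge1$, let $q_\epsilon$ be the least fixed point of $f\mapsto\max\{\epsilon,\hT_Lf\}$. As $\epsilon\downarrow0$, it decreases to a fixed point of $\hT_L$, which is at most $g_L$. The inequality in \eqref{eq:trap} is strict, so $\D q_\epsilon<0$ on $L$ for small $\epsilon$. Then $q_\epsilon$ is a fixed point of $\T_\epsilon$, and $p_\epsilon\le q_\epsilon$. Letting $\epsilon\downarrow0$ gives $p\le g_L$. This proves \eqref{eq:largest}.

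\medskip\noindent\emph{Part Four: proof of (ii).} The condition $g_\emptyset>h_0$ is the same as $\D g_\emptyset>0$. If it holds, $g_\emptyset$ is a positive fixed point of $\T$ and defines a utility process.

Conversely, any utility process lies in a bracket $(\phi_\epsilon,rw)$. By Lemma~\ref{le:sandwich}, $F_t\le\uf(X_t)$ for a positive fixed point $\uf$ of $\T$, and $\uf\le g_\emptyset$ by \eqref{eq:greatest}. So $F_t\le g_\emptyset(X_t)$, $g_\emptyset>0$, and $\D g_\emptyset\ge0$. This gives $g_\emptyset>h_0$, directly if $\rho\ge1$ and by \eqref{eq:interior} if $\rho<1$.

If there is no trap, \eqref{eq:largest} gives $p=g_\emptyset$ and $\D g_\emptyset\ge0$. For $\rho\le1$, existence then follows from \eqref{eq:interior}.

\medskip\noindent\emph{Part Five: proof of (iii).} Write $f^*:=g_\emptyset$, and let $0<\epsilon<\min f^*$, so that $\phi_\epsilon<f^*$. Then $f^*$ is a fixed point of $\T_\epsilon$. It is the greatest one in every bracket $(\phi_\epsilon,rw)$ with $r\ge1$, since any larger one would be a fixed point of $\hT$.

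By Lemmas~\ref{le:sandwich} and~\ref{le:interp}, the utility processes with $F_t\ge\epsilon$ lie between $p_\epsilon(X_t)$ and $f^*(X_t)$, and their initial values in state $x$ fill $[p_\epsilon(x),f^*(x)]$. Since $p_\epsilon\downarrow g_{L^*}$, the assertion about initial values follows.

If there is a trap, then $g_{L^*}=h_0<f^*$ on $L^*$, so $p_\epsilon\ne f^*$ for small $\epsilon$. There is then a continuum of utility processes, and (c) fails for $f=p_\epsilon$.

If there is no trap, then $f^*=p\le p_\epsilon\le f^*$ for every such $\epsilon$, which gives (a). For any $f\ge0$, the function $\T_\epsilon f$ lies in some $[\phi_\epsilon,rw]$. The iterates of both endpoints converge to $f^*$, which gives (c).

For the rate, let $a_n:=\T_\epsilon^n\phi_\epsilon\uparrow f^*$. Induction gives $a_n<f^*$, because $a_n<f^*$ implies $(\D a_n)^+<\D f^*$. Choose $m$ with $a_{m+1}>\phi_\epsilon$. On $\{f\ge a_m\}$, the operator $\T_\epsilon$ equals $\T$ and is an increasing concave self-map. Put $e:=f^*-a_m>0$, and choose $k$ with $a_{m+k}\ge f^*-e/2$. For $s\in[0,1]$, the concavity of $\T^k$ yields
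\[
\T^k(f^*-se)\ge f^*-\tfrac s2e,\qquad
\T^k(f^*+se)\le2f^*-\T^k(f^*-se)\le f^*+\tfrac s2e.
\]
Every orbit eventually satisfies $|f-f^*|\le e$. From then on, $\max(|f-f^*|/e)$ is at least halved every $k$ steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:signal}]
Theorem~\ref{th:loss}(ii), applied to $\varpi-\eta$, gives $q_0>0$ with $q_0=h(\D q_0-\eta)$. So $\D q_0>0$ and $q_0<\T q_0$. By \eqref{eq:greatest}, $f^*:=g_\emptyset\ge q_0$. Hence $f^*$ is a fixed point of $\T$ and $q_0<f^*$.

As there is a trap, we can fix $\epsilon<\min f^*$ with $p_\epsilon\le f^*$ and $p_\epsilon\ne f^*$. If $p_\epsilon(x)=f^*(x)$, then $\M p_\epsilon(x)=\M f^*(x)$, so the two functions agree at all successors of $x$. Irreducibility therefore forces $p_\epsilon<f^*$.

For $s<1$ close to one, $q:=(1-s)q_0+sf^*$ satisfies $p_\epsilon<q<f^*$ and, by concavity, $q<\T q$. Thus
\[
\D p_\epsilon\le h^{-1}(p_\epsilon)<h^{-1}(q)<\D q.
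\]
Put $\tilde f(x,0):=p_\epsilon(x)$ and $\tilde f(x,1):=q(x)$. By the intermediate value theorem there is $\lambda=\lambda(x,j)\in[0,1]$ with
\[
u^{-1}\big((1-\lambda)\,u(\M p_\epsilon(x))+\lambda\,u(\M q(x))\big)+\varpi(x)=h^{-1}(\tilde f(x,j)).
\]
Given the past, draw $J_{t+1}$ independently of $(X_{t+1},Y_{t+1})$, equal to one with probability $\lambda(X_t,J_t)$. Both $\tilde f$ and $(x,j)\mapsto f^*(x)$ are fixed points for the enlarged chain, and they differ at every state. Restrict this chain to any closed communicating class.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:test}]
(i) Every trap $L$ lies in $L_0$, because $\M g_L\ge0$, with strict inequality if $\rho<1$. If $L\subseteq L_k$, then $g_{L_k}\le g_L$, so $L\subseteq L_{k+1}$. The sequence $L_k$ is decreasing and is constant from $k=|L_0|$ on. Its final value is empty or a trap, and contains every trap. It therefore equals $L^*$.

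Each point of the displayed convex set is at most $g_{L_k}$ by \eqref{eq:greatest}. It remains to check that $g_{L_k}$ belongs to the set. If $x\notin L_0$, then $\D g_{L_k}(x)\ge\varpi(x)\ge0$. If $x\in L_j\setminus L_{j+1}$ with $j<k$, then $\D g_{L_k}(x)\ge\D g_{L_j}(x)\ge0$. In both cases $g_{L_k}(x)=h(\D g_{L_k}(x))$.

(ii) Let $L$ be the set of states on the cycle with $\varpi<0$. Then $g_L=0$ on $L$. If $x$ is on the cycle and $g_L$ vanishes at the next state, then $\M g_L(x)=0$ because $\gamma\ge1$. As $\varpi(x)\le0$, also $g_L(x)=0$. Going backward around the cycle gives $\M g_L=0$ on all of it. Hence $\D g_L=\varpi<0$ on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Part (i) follows from Lemma~\ref{le:sandwich} and from Lemma~\ref{le:interp} with $p=\lf$ and $q=\uf$.

In (ii), the same lemmas show that (a) is equivalent to $\lf=\uf$, and that there is a continuum of solutions otherwise. By monotonicity, (c) is also equivalent to $\lf=\uf$. This equality implies (b), and the converse is Lemma~\ref{le:compare} with $g=\uf$.

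In (iii), $\uf\ge\lf\ge\phi+\eta w>\phi$. So $\uf=\hT\uf>h_0$, and $\uf$ is a fixed point of $\T$. Moreover, (b) holds with $C=1/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:unbounded}]
Let $w_n:=\T_+^n0$ and $a_n:=\hT^n0$, so that $w_1=a_1=f_0\ge h_0>0$. We have $\M w_n\uparrow\M w$, by monotone convergence if $\gamma\le1$ and by dominated convergence if $\gamma>1$. Since $h$ is unbounded and $w$ is finite, $\M w$ is finite. Thus $w$ is admissible and $w=\T_+w$. For every $C\ge1$, the pair $(h_0,Cw)$ is therefore a bracket. For it, $\T_\phi=\hT$, and $\lf=\lim_na_n$ does not depend on $C$.

We claim that $a_n\ge\vartheta f_0+(1-\vartheta)w_n$ for $n\ge1$. This is clear for $n=1$. If it holds for $n$, then
\[
\D a_n\ge\vartheta\M f_0+(1-\vartheta)\M w_n+\varpi^+-\varpi^-\ge\vartheta\varpi^++(1-\vartheta)(\M w_n+\varpi^+)\ge0,
\]
and the concavity of $h$ gives the claim for $n+1$.

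It follows that $\D\uf\ge\D\lf\ge0$, so $\uf$ is a fixed point of $\T$. It also follows that $\lf-h_0\ge(1-\vartheta)(w-h_0)$. Using the concavity of $h$ once more,
\[
\uf-h_0\le h\big(C(\M w+\varpi^+)\big)-h_0\le C(w-h_0)\le\frac{C}{1-\vartheta}(\lf-h_0).
\]
Every solution is at least $h_0$, so Theorem~\ref{th:general}(i) and (ii) give the result with $f^*=\lf$.
\end{proof}

\end{document}
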